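# A Tight Fourth-Root Law for Strong Types in Human-AI Collaboration with Bounded Width and Low Generalized Eluder Coefficient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An AI agent that must work with an unknown human can start from a set $\mathcal H$ of guesses that contains the human's policy. If the problem has generalized eluder coefficient (GEC) $d$, the Maximize to Explore (MEX) algorithm [14] has regret of order $\sqrt{dK\log|\mathcal H|}$ over $K$ episodes of fixed length. Many guesses, however, make the same demands on the AI, so Li [13] proposed to count *types* of humans instead. Two policies have the same $\psi$-type if they have the same optimal value, and the same *strong type* if they also have the same best responses. Theorem 6 of [13] states that $\log|\mathcal H|$ can be replaced by the logarithm of the number of $\psi$-types, and hence by that of the number of strong types.

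We determine how much such counting can achieve. No algorithm attains the logarithm, but the dependence on $|\mathcal H|$ can be removed. Let $m$ be the number of strong types. Let $B$ be the *width*, the number of state transitions that can occur while the AI follows one fixed best response. The numbers of states, actions and hypotheses are unrestricted. For two-step games with $d\ge1$, $m,K\ge2$ and $B\ge6$, the worst-case minimax expected regret is, up to absolute constants,

$$\min\Big\{K,\ \sqrt{mK},\ \sqrt{dBK}\;m^{1/4},\ \sqrt d\,B^{1/4}K^{3/4}\Big\}.$$

This is Theorem 10. The upper bound holds for every horizon $H$ with an extra factor $\sqrt H$. The third term is the smallest when $d^2B^2\le m\le K/B$. At bounded width, the correct replacement for $\log|\mathcal H|$ is therefore $\sqrt m$, and the regret grows as the **fourth root** of the number of strong types.

All our minimax lower bounds use a single $\psi$-type, so the number of $\psi$-types has no effect on the worst case. With $d=1$, $B=6$ and $m=K$, every algorithm has regret $\Omega(K^{3/4})$, whereas Theorem 6 of [13] would give $O(\sqrt{K\log K})$.

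The upper bound needs a new algorithm, since MEX can have linear regret under the same assumptions. Our algorithm fits its guesses jointly on only $O(\sqrt m)$ randomly chosen blocks of episodes, and tests each guess separately on its own best response. Section 5 describes it and gives the tight rate at constant width when $|\mathcal H|$ is also bounded, by any $N$ of order at least $m^3$.

The obstruction is not peculiar to the GEC. For $K\ge m$, our construction gives an $m$-armed Bernoulli bandit class of eluder dimension $O(\sqrt m)$ that is as hard as the unstructured $m$-armed bandit.

## 2 Related Work

**Types of humans:** Best responses are used to compare teammates in ad hoc teamwork [15]. The two type numbers, and the question studied here, come from [13]. The proof there takes a union bound over types. That step fails because policies with equal values can have different likelihoods.

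**MEX and the GEC:** The GEC was introduced in [19]. MEX [14] is closely related to reward-biased maximum likelihood [12]. The guarantees in [14][19] pay for the size of the hypothesis set. Treating the best responses as bandit arms avoids that cost, but gives only $\sqrt{mK}$ [2].

**Counting decisions instead of models:** With the decision-estimation coefficient, one can pay for the logarithm of the number of decisions [7][8], or of a fractional covering number [5]. These results evaluate the coefficient on the *convex hull* of the class. For general classes, the role of the estimation term is left open in [5][6]. We determine it in the worst case under the GEC, without convexity. We know of no earlier upper or lower bound with the exponent $1/4$ in this setting.

**Eluder dimension:** Bandits over a class $\mathcal F$ of eluder dimension $d$ have regret $\tilde O(\sqrt{dK\log|\mathcal F|})$ [16]. The standard tight example is a linear bandit with exponentially many arms. With $m$ arms, linear bandits improve to $O(\sqrt{dK\log m})$ [4], and the lower bound for general classes in [11] has leading term $\sqrt{\min\{m,d\}K}$. Corollary 9 raises this to $d\sqrt K$ with $O(d^2)$ arms.

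**Techniques:** We use doubling as in [10], a bonus modelled on MOSS [2], and the hidden-arm argument of [3]. Hiding a message in a random codebook is the idea of the wire-tap channel [18] and of soft covering [9]. We prove a version that holds against all adaptive observers at once.

## 3 Prerequisite

### 3.1 Episodic Finite Horizon Markov Game

The AI and the human play $K$ episodes of a known finite Markov game with horizon $H$ and a fixed initial state. The total reward of an episode lies in $[0,1]$, with any discounting absorbed into the rewards. The human follows a fixed Markov policy $\pi^*$ from a known set $\mathcal H$. The AI observes the states and rewards.

Let $V(\mu,\pi)$ be the value of the AI policy $\mu$ with the human policy $\pi$, and let $V^*(\pi)=\max_\mu V(\mu,\pi)$. If the AI plays $\mu^k$ in episode $k$, then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(\pi^*)-V(\mu^k,\pi^*)\big).$$

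Let $\mathbb P_h^\pi(\cdot\mid s,a)$ be the transition kernel averaged over the human's action. For deterministic $\mu$, the states of an episode form a Markov chain. Its law is $P^\pi_\mu$, and $P^*_\mu=P^{\pi^*}_\mu$. The *empirical chain* of a block of episodes has the observed transition frequencies at each step and state.

We write $D(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\in[0,1]$, $[n]=\{1,\dots,n\}$ and $\log_+=\max\{\log,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2 Maximize to Explore Algorithm

Given $\eta>0$, MEX chooses a guess $\pi^k\in\mathcal H$ maximizing $V^*(\pi)-\eta\mathcal L_k(\pi)$ and plays a best response to it. Here $\mathcal L_k(\pi)$ is half the negative log-likelihood of the earlier state trajectories.

## 4 Types and Width

### 4.1 Best Response Oracle and Type Numbers

Let $\mathrm{BR}(\pi)$ be the set of best responses to $\pi$. The oracle $\psi(\pi)$ returns its first deterministic member in a fixed order. Put $\Psi=\psi(\mathcal H)$.

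**Definition 1.** *The type number $n^\psi(\mathcal H)$ is the number of distinct values $V^*(\pi)$ with $\pi\in\mathcal H$. The strong type number $n_{\rm stype}(\mathcal H)$ is the number of distinct pairs $(\mathrm{BR}(\pi),V^*(\pi))$.*

These are equivalent to the definitions in [13]. Both $n^\psi(\mathcal H)$ and $|\Psi|$ are at most $n_{\rm stype}(\mathcal H)$. Throughout, $m$ is an upper bound on $n_{\rm stype}(\mathcal H)$, and

$$\bar m=\min\{m,K\}.$$

### 4.2 Width

**Definition 2.** *An instance has width at most $B$ if, for every $\mu\in\Psi$ and $\pi\in\mathcal H$, at most $B$ triples $(h,s,s')$ satisfy $P^\pi_\mu(s_h=s,\ s_{h+1}=s')>0$.*

Width concerns one policy at a time. A game in which the AI proposes one of many plans, and the human accepts or declines, has constant width.

## 5 Regret Analysis for Finite Hypothesis Set

### 5.1 Generalized Eluder Coefficient

Define the prediction error and the discrepancy of a guess $\pi$ by

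$$e(\pi)=V^*(\pi)-V(\psi(\pi),\pi^*),\qquad \ell_\mu(\pi)=\sum_{h=1}^H\mathbb E_{\mu,\pi^*}\,D\big(\mathbb P^\pi_h(\cdot\mid s_h,a_h),\mathbb P^{\pi^*}_h(\cdot\mid s_h,a_h)\big).$$

**Assumption 3.** *(GEC at most $d$, where $d\ge1$)* For all $\pi^1,\dots,\pi^K\in\mathcal H$ and $\lambda>0$,

$$\sum_{k=1}^Ke(\pi^k)\le\frac\lambda2\sum_{i<k\le K}\ell_{\psi(\pi^i)}(\pi^k)+\varphi(\lambda),\qquad\varphi(\lambda)=\frac d{2\lambda}+\sqrt{dHK}+\sqrt{HK}.\tag{1}$$

This is Assumption 5 of [13] with $\varepsilon=1/\sqrt{HK}$. It does not stop MEX from overfitting.

**Example 4.** The AI proposes $a\in\{0,\dots,K\}$ and the human replies with two bits $(y,z)$, which form the final state. The reward is $y$. Under $\pi^*$, the bit $y$ is fair for $a=0$ and zero otherwise, and $z$ is an independent fair bit. For each $i\in[K]$ and $\sigma\in\{0,1\}^{K+1}$, add a wrong guess. It has $z=\sigma_a$, and its law of $y$ is the true one except that $y=1$ when $a=i$.

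The width is at most $5$ and $n^\psi=2$. Every wrong guess has $e=1$ and $\ell_\mu\ge1/4$ for all $\mu$. A sequence with $R\ge1$ wrong guesses has double sum at least $(R-1)^2/8$ in (1), so Assumption 3 holds at $\pi^*$ with $d=8$.

By induction, MEX tries a new wrong proposal in every episode, for every $\eta>0$. Indeed, wrong guesses whose $i$ has been tried have likelihood zero. A guess with an untried $i$ and a matching $\sigma$ has value $1$ and likelihood $1$, so it beats $\pi^*$. The regret is $K/2$.

### 5.2 Subsampled MEX

A joint fit on data from $m$ best responses can overfit by about $Bm$. A fit on $\sqrt m$ blocks overfits by only about $B\sqrt m$, but it forces the AI to keep one guess for a long block. A second penalty controls that cost.

Put $n_0=K/\bar m$ and $\beta(n)=2B+\log_+(n_0/n)$. Each $\mu\in\Psi$ has a counter $n_\mu$, initially $1$, and a trajectory law $\hat Q_\mu$, initially arbitrary. *Subsampled MEX* repeats the following steps for epochs $j=1,2,\dots$ until $K$ episodes have been played.

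1. **Guess.** Choose $\pi_j\in\mathcal H$ whose score $V^*(\pi)-\eta L_j(\pi)-\eta S_j(\pi)$ is within $\eta$ of the supremum. Put $\mu_j=\psi(\pi_j)$, $n_j=n_{\mu_j}$ and $t_j=\lceil\sqrt{Kn_j}\rceil$.
2. **Short block.** Play $\mu_j$ for $n_j$ episodes. Replace $\hat Q_{\mu_j}$ by their empirical chain, and double $n_{\mu_j}$.
3. **Long block.** Draw $I_j\sim\mathrm{Bernoulli}(n_j/t_j)$. If $I_j=1$, play $\mu_j$ for $t_j$ further episodes, with empirical chain $\hat P_j$.

With $\mu=\psi(\pi)$, the penalties are

$$L_j(\pi)=\sum_{i<j:\,I_i=1}t_i\,D(P^\pi_{\mu_i},\hat P_i),\qquad S_j(\pi)=\sqrt{\frac K{n_\mu}}\Big(\frac{n_\mu}2D(P^\pi_\mu,\hat Q_\mu)-\beta(n_\mu)\Big).$$

*Batched MEX* omits the short blocks and $S_j$. In every epoch it plays one long block of length $\lceil\sqrt{BK}\rceil$.

**Theorem 5.** *Let $\mathcal H$ be finite or infinite, with at most $m$ strong types and width at most $B$. Suppose Assumption 3 holds at $\pi^*\in\mathcal H$. With $\eta=\sqrt{dH/(K\Gamma)}$,*

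$$\mathbb E\,\mathrm{Regret}(K)\lesssim\sqrt{dHK\,\Gamma}$$

*in each of the following cases:*

*(a) subsampled MEX, with $\Gamma=B\sqrt{\bar m}$;*

*(b) batched MEX, with $\Gamma=\sqrt{BK}$;*

*(c) MEX on a finite set, with $\Gamma=1+\log|\mathcal H|$.*

**Proof.** See Appendix 7.2. Part (c) is the guarantee of [14], included in expectation form for completeness. □

### 5.3 Main Theorem: Finite Hypothesis Set

**Definition 6.** *Consider all instances with $H=2$, at most $m$ strong types, width at most $B$ and $|\mathcal H|\le N$, for which Assumption 3 holds at every $\pi^*\in\mathcal H$. Let $\mathfrak R(K,d,m,B,N)$ be the supremum over these instances of*

$$\inf_{\rm algorithms}\ \sup_{\pi^*\in\mathcal H}\ \mathbb E\,\mathrm{Regret}(K).$$

**Theorem 7.** *There is an absolute constant $C$ such that, for $d\ge1$, $m,K\ge2$, $B\ge6$ and $N\ge Cm^3$,*

$$F\lesssim\mathfrak R(K,d,m,B,N)\lesssim\sqrt B\,F,\qquad\text{where }F=\sqrt{K\min\{\bar m,\ d\sqrt{\bar m},\ d\log N\}}.$$

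*The lower bound holds on instances with $n^\psi(\mathcal H)=1$.*

**Proof.** See Appendix 7.4. □

**Remark 8.** At constant width, counting strong types improves on the worst-case bound $\sqrt{dK\log N}$ only through the terms $\bar m$ and $d\sqrt{\bar m}$. Also, Assumption 3 passes to subsets of $\mathcal H$. Any subset with polynomially many (in $m$) representatives of each strong type therefore admits regret $O(\sqrt{dK\log m})$. Testing an agent on such representatives can greatly understate the difficulty of the full population.

The next result concerns the eluder dimension of [16]. At scale $\varepsilon$, it is the largest length of a sequence $a_1,a_2,\dots$ with the following property for some $\varepsilon'\ge\varepsilon$. For each $l$, two functions $f,f'$ in the class satisfy $\sum_{j<l}(f-f')^2(a_j)\le\varepsilon'^2<(f-f')^2(a_l)$.

**Corollary 9.** *For all $2\le m\le K$, there is a finite class of $m$-armed Bernoulli bandits with eluder dimension $O(\sqrt m)$ at every scale and minimax expected regret $\Omega(\sqrt{mK})$ over $K$ rounds.*

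**Proof.** See Appendix 7.5. □

## 6 Regret Analysis for Infinite Hypothesis Set

In [13], an infinite hypothesis set is replaced by a finite approximation, at a cost linear in $K$. Parts (a) and (b) of Theorem 5 need no approximation. When $|\mathcal H|$ is unrestricted, their dependence on the width is also optimal.

**Theorem 10.** *For $d\ge1$, $m,K\ge2$ and $B\ge6$,*

$$\mathfrak R(K,d,m,B,\infty)\asymp\sqrt{K\min\{\bar m,\ dB\sqrt{\bar m},\ d\sqrt{BK}\}}.$$

*The lower bound holds on instances with finite $\mathcal H$ and $n^\psi(\mathcal H)=1$.*

**Proof.** See Appendix 7.4. □

**Corollary 11.** *Let $d\ge1$, $K\ge2$, $B\ge6$ and $n\ge1$. In Definition 6, replace the bounds on strong types and on $|\mathcal H|$ by $n^\psi(\mathcal H)\le n$. The resulting regret is of order $\min\{K,\sqrt d\,B^{1/4}K^{3/4}\}$, whatever the value of $n$.*

**Proof.** Use Theorem 10 with $m=K$ for the lower bound, and Theorem 5(b) for the upper bound. □

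**Remark 12.** The hard games have $\bar m$ actions for the AI and $O(B\bar m)$ states, so the games giving $K^{3/4}$ grow with $K$. We do not determine the optimal dependence on $H$, or on $B$ when $N$ is bounded. We make no claim about computation.

## 7 Appendix

### 7.1 Lemmas

**Lemma 13.** *For every $\mu\in\Psi$, $\pi\in\mathcal H$ and trajectory law $Q$,*

$$\ell_\mu(\pi)\le4H\,D(P^\pi_\mu,P^*_\mu)\le8H\big(D(P^\pi_\mu,Q)+D(P^*_\mu,Q)\big).$$

**Proof.** Fix $h$. Let $p,p'$ be the laws of $s_h$ under $P^*_\mu,P^\pi_\mu$, and let $G,G'$ be their kernels at step $h$. Write $pG$ for the joint law of two consecutive states. The $h$-th term of $\ell_\mu(\pi)$ is $D(pG,pG')$. Since $\sqrt D$ is a metric and $D(p'G',pG')=D(p',p)$, data processing gives

$$\sqrt{D(pG,pG')}\le\sqrt{D(pG,p'G')}+\sqrt{D(p',p)}\le2\sqrt{D(P^\pi_\mu,P^*_\mu)}.$$

Square and sum over $h$. The second inequality follows from the triangle inequality. □

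**Lemma 14.** *Let $\hat P$ be the empirical chain of $n$ independent trajectories of a chain $P$ with a fixed initial state and at most $B$ possible transitions. Then $X=nD(\hat P,P)$ satisfies $\mathbb EX\le2B$ and $\mathbb E(X-2B-t)_+\le e^{-t}$ for $t\ge0$.*

**Proof.** We reduce to binomials, as in [1]. Generate the transition counts step by step and state by state, splitting off the trajectories that go to each successor in turn. There are at most $B$ splits. Given the earlier ones, a split is a binomial with some size $\nu$, parameter $p$ and observed fraction $\hat p$.

The state marginals of $\hat P$ are the empirical ones, so the chain rule gives $n\,\mathrm{KL}(\hat P\|P)=\sum\nu\,\mathrm{kl}(\hat p,p)$, summed over the splits. By the Chernoff bound, a summand exceeds $x$ with conditional probability at most $2e^{-x}$. Hence the conditional mean of $e^{\nu\,\mathrm{kl}(\hat p,p)/2}$ is at most $1+\int_1^\infty2u^{-2}du=3$.

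Since $D\le\mathrm{KL}/2$, we get $\mathbb Ee^X\le3^B\le e^{2B}$. Now use Jensen's inequality and $x_+\le e^x$. □

An *$(n,\rho)$-experiment* on $\sigma\in\{\pm1\}^v$ is a randomized procedure that accesses $\sigma$ only through at most $n$ adaptive queries. A query to coordinate $i$ returns a fresh $\mathrm{Bernoulli}(\frac12+\rho\sigma_i)$ bit. A list of vectors is *$(n,\rho)$-hiding* if every such experiment has output laws within $1/24$ in total variation when $\sigma$ is uniform on the list and when it is uniform on the cube.

**Lemma 15.** *There is an absolute constant $C_0\ge1$ such that, for $0<\rho\le1/4$, a list of $M\ge C_0ve^{8n\rho^2}$ independent uniform vectors in $\{\pm1\}^v$ is $(n,\rho)$-hiding with probability at least $1-e^{-2v}$.*

**Proof.** Let $U$ be uniform on the cube and $\nu$ uniform on the list. Let $\delta$ be the largest difference between their probabilities on a halfspace. Halfspaces have VC dimension at most $v+1$, so $\mathbb E\delta\lesssim\sqrt{v/M}$ by the VC law of large numbers [17, Theorem 8.3.23]. By the bounded differences inequality, $\delta\le\mathbb E\delta+\sqrt{v/M}$ with probability at least $1-e^{-2v}$. Work on this event.

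By convexity and data processing, it suffices to consider a deterministic experiment that makes exactly $n$ queries and outputs its answers $z\in\{0,1\}^n$. Let $p(z\mid\sigma)$ be their law, and put

$$\bar p(z)=\mathbb E_Up(z\mid\sigma),\qquad r_z(\sigma)=p(z\mid\sigma)/\bar p(z).$$

On the cube, $\log r_z$ is affine in $\sigma$, so the superlevel sets of $r_z$ are halfspaces. Integrating over levels up to $\Lambda>0$ gives

$$\mathbb E_\nu r_z\ge\mathbb E_U\min\{r_z,\Lambda\}-\Lambda\delta\ge1-\Lambda^{-1/2}\mathbb E_Ur_z^{3/2}-\Lambda\delta.$$

By Cauchy–Schwarz,

$$\sum_z\bar p(z)\mathbb E_Ur_z^{3/2}\le\Big(\mathbb E_U\sum_zp(z\mid\sigma)^2\Big)^{1/2}\Big(\mathbb E_U\sum_zr_z\Big)^{1/2}=\big((\tfrac12+2\rho^2)^n\,2^n\big)^{1/2}\le e^{2n\rho^2}.$$

The total variation distance is therefore

$$\sum_z\bar p(z)(1-\mathbb E_\nu r_z)_+\le\Lambda^{-1/2}e^{2n\rho^2}+\Lambda\delta.$$

Take $\Lambda=48^2e^{4n\rho^2}$. The first term is $1/48$, and the second is at most $1/48$ if $C_0$ is large enough. □

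### 7.2 Proof of Theorem 5

**Part (a).** For the analysis, let the algorithm continue past episode $K$. Stop it at the end of the first epoch after which the short blocks total at least $K$ episodes. This can only increase the regret. Since $n_\mu-1$ counts the short-block episodes played with $\mu$ so far,

$$n_j\le K,\qquad n_j\le t_j,\qquad\sum_jn_j\le2K.$$

If $Z_j$ is bounded and determined before $I_j$ is drawn, then

$$\mathbb E\sum_jI_jt_jZ_j=\mathbb E\sum_jn_jZ_j.\tag{2}$$

In particular, the long and short blocks have equal expected regret, so

$$\tfrac12\mathbb E\,\mathrm{Regret}(K)\le\underbrace{\mathbb E\sum_jn_j\big(V^*(\pi^*)-V^*(\pi_j)\big)}_{\text{Term (i)}}+\underbrace{\mathbb E\sum_jn_je(\pi_j)}_{\text{Term (ii)}}.$$

*Term (i).* Comparing the scores of $\pi_j$ and $\pi^*$ gives

$$\text{Term (i)}\le\eta\,\mathbb E\sum_jn_j\big(1+L_j(\pi^*)+S_j(\pi^*)-L_j(\pi_j)-S_j(\pi_j)\big).$$

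*Term (ii).* List the guesses used in the long-block episodes, and let $T=\sum_jI_jt_j$ be the length of this list. Cut it into pieces of length $K$, pad the last piece at its end with copies of $\pi^*$, and apply (1) to each piece. The padding contributes nothing, and $\ell\ge0$, so

$$\sum_jI_jt_je(\pi_j)\le\frac\lambda2\sum_jI_jt_j\Big(\sum_{i<j}I_it_i\ell_{\mu_i}(\pi_j)+\frac{t_j-1}2\ell_{\mu_j}(\pi_j)\Big)+\Big(1+\frac TK\Big)\varphi(\lambda).\tag{3}$$

With $\hat Q_{\mu_j}$ taken at the start of epoch $j$, put

$$X_j=\frac{n_j}2D(P^*_{\mu_j},\hat Q_{\mu_j}),\qquad Y_j=\sqrt{K/n_j}\,\big(\beta(n_j)+X_j\big).$$

By Lemma 13, the sum over $i<j$ in (3) is at most $8H(L_j(\pi_j)+L_j(\pi^*))$. Since $t_j-1\le\sqrt{Kn_j}$, the same lemma bounds the next term by $8H(S_j(\pi_j)+Y_j)$. Take $\lambda=\eta/(4H)$. By (2) and $\mathbb ET\le2K$,

$$\text{Term (ii)}\le\eta\,\mathbb E\sum_jn_j\big(L_j(\pi_j)+L_j(\pi^*)+S_j(\pi_j)+Y_j\big)+3\varphi(\lambda).$$

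*Combining the terms.* The penalties of $\pi_j$ cancel:

$$\tfrac12\mathbb E\,\mathrm{Regret}(K)\le\eta\,\mathbb E\sum_jn_j\big(1+2L_j(\pi^*)+S_j(\pi^*)+Y_j\big)+3\varphi(\lambda).\tag{4}$$

Let $n$ range over the powers of two. Each $\mu\in\Psi$ has at most one short block of length $n$, and $\sum_jn_j\le2K$. Hence at most $m_n=2\min\{\bar m,K/n\}$ epochs have $n_j=n$. With $u_n=\min\{\sqrt{n/n_0},\sqrt{n_0/n}\}$, we have

$$m_n\sqrt{n/K}=2\sqrt{\bar m}\,u_n,\qquad\sum_nu_n\big(1+\log_+(n_0/n)\big)\lesssim1.$$

Every block consists of fresh episodes, so Lemma 14 applies conditionally on the history at its start. We use it three times.

First, each long block adds at most $2B$ in expectation to the penalty $L_j(\pi^*)$, and $n_j/t_j\le\sqrt{n_j/K}$. Thus

$$\mathbb E\max_jL_j(\pi^*)\le2B\sum_nm_n\sqrt{n/K}\lesssim B\sqrt{\bar m}.$$

Second, $S_j(\pi^*)$ involves only the short blocks of $\psi(\pi^*)$, and it is negative until the first of them has been played. Summing over these blocks gives

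$$\mathbb E\max_jS_j(\pi^*)_+\le\sum_n\sqrt{K/n}\,\min\{1,n/n_0\}=\sqrt{\bar m}\sum_nu_n\lesssim\sqrt{\bar m}.$$

Third, distinct epochs with $n_j=n\ge2$ take their $X_j$ from distinct short blocks of length $n/2$. There are at most $m_{n/2}\le2m_n$ such blocks in the whole run. Summing the errors of all of them gives $\mathbb E\sum_{j:n_j=n}X_j\le4Bm_n$. This also holds for $n=1$, where $X_j\le1/2$. Therefore

$$\mathbb E\sum_jn_jY_j\le K\sum_nm_n\sqrt{n/K}\,\big(\beta(n)+4B\big)\lesssim KB\sqrt{\bar m}.$$

Substituting into (4) yields

$$\mathbb E\,\mathrm{Regret}(K)\lesssim\eta K\Gamma+dH/\eta+\sqrt{dHK},\tag{5}$$

and the choice of $\eta$ proves (a).

**Part (b).** If $B>K$, the bound is trivial. Otherwise let $t=\lceil\sqrt{BK}\rceil$ and complete the last block, so that $T\le2K$ and there are at most $2K/t$ blocks. Use (3) with $I_j=1$, $t_j=t$ and $\lambda=\eta/(4H)$, bounding $\ell_{\mu_j}(\pi_j)$ by $H$. Comparing scores cancels $L_j(\pi_j)$ as before, and leaves

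$$\mathbb E\,\mathrm{Regret}(K)\le2\eta K\big(1+t+2\,\mathbb E\max_jL_j(\pi^*)\big)+3\varphi(\lambda).$$

Lemma 14 bounds the last expectation by $4BK/t$. This gives (5) with $\Gamma=\sqrt{BK}$.

**Part (c).** Put $Z_k(\pi)=\mathcal L_k(\pi^*)-\mathcal L_k(\pi)+\sum_{i<k}D(P^\pi_{\mu^i},P^*_{\mu^i})$. Each episode multiplies $e^{Z_k(\pi)}$ by a factor whose conditional mean has the form $(1-D)e^D\le1$. Hence $\mathbb EZ_k(\pi^k)\le\log|\mathcal H|$. The MEX rule gives

$$V^*(\pi^*)-V^*(\pi^k)\le\eta Z_k(\pi^k)-\eta\sum_{i<k}D(P^{\pi^k}_{\mu^i},P^*_{\mu^i}).$$

Sum over $k$, add (1) with $\lambda=\eta/(2H)$, and apply Lemma 13 to obtain (5). □

### 7.3 The Hard Instance

**Proposition 16.** *There are absolute constants $b_0\ge2$ and $C_1\ge1$ with the following property. Let $2\le m\le K$ and $d\ge1$. Let $b$ be an integer with $b=1$ or $b\ge b_0$, put $W=\min\{bm,K\}$, and let $1\le\Gamma\le\min\{m,\sqrt{bW}\}$.*

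*Then there is an instance with $H=2$, width at most $6b$, finite $\mathcal H$, one $\psi$-type and $m$ strong types, satisfying Assumption 3 at every $\pi^*\in\mathcal H$, on which every algorithm has*

$$\sup_{\pi^*\in\mathcal H}\mathbb E\,\mathrm{Regret}(K)\gtrsim\sqrt{K\min\{m,d\Gamma\}}.$$

*If $b=1$, then $|\mathcal H|\le C_1m^2e^{\Gamma/3}$.*

**Proof.** Each human will favour one proposal and have a faint random signature on the others. The signatures separate individual humans, which makes the GEC small. Averaged within a strong type, they reveal almost nothing.

*Parameters.* Let $C_2\ge1$ be a large absolute constant, and put

$$g=\frac1{100}\sqrt{\frac mK},\quad q=\Big\lceil\frac{C_2W}\Gamma\Big\rceil,\quad\rho=\frac1{300}\sqrt{\frac W{qK}},\quad\kappa=\min\Big\{1,\frac{\rho\sqrt d}{8g}\Big\},\quad n=\Big\lfloor\frac{3K}{2m}\Big\rfloor.$$

Put $\theta=0$ if $b=1$, and $\theta=\frac1{100}\sqrt{W/K}$ otherwise. Since $\Gamma\le m\le W$,

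$$\Gamma\lesssim K\rho^2\le\Gamma/300^2,\qquad\rho\le g/3.\tag{6}$$

Also, $q\rho^2$ equals $g^2/9$ if $b=1$ and $\theta^2/9$ otherwise.

*The lists.* Draw $m$ independent lists $\mathcal C_1,\dots,\mathcal C_m$, each of $M=\lceil C_0mb\,e^{8K\rho^2}\rceil$ independent uniform vectors in $\{\pm1\}^{[m]\times[b]}$. The total number of entries is

$$N_0=mM\le2C_0m^2b\,e^{\Gamma/3}.$$

We have $qb\ge C_2\sqrt{bW}$ and $\sqrt{bW}\ge\max\{\Gamma,\sqrt{bm}\}$. So $qb\ge32\log N_0$ once $C_2$ is large enough. With positive probability, both of the following hold.

- **(P1)** Every $\mathcal C_i$ is $(K,\rho)$-hiding.
- **(P2)** Take any set $A_0\subseteq[m]$ of size $q$, and any forest with $q$ edges whose vertices are list entries. Summed over the edges, the two endpoints differ in at least $q^2b/4$ coordinates of $A_0\times[b]$.

Indeed, (P1) fails with probability at most $me^{-2m}<1/2$ by Lemma 15. For a fixed set and forest, the $q^2b$ disagreement indicators in (P2) are independent fair bits. Hoeffding's inequality and a union bound show that (P2) fails with probability at most $m^qN_0^{2q}e^{-q^2b/8}\le N_0^{-q}\le1/2$. Fix lists with both properties.

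If $b\ge b_0$, we also need two lists $\mathcal T_0,\mathcal T_1$ in $\{\pm1\}^b$ with the following property.

- **(P3)** Both lists are $(n,\theta)$-hiding, and vectors from different lists differ in at least $b/4$ coordinates.

Draw them at random with $M'=\lceil C_0b\,e^{8n\theta^2}\rceil$ entries each. Since $8n\theta^2\le b/100$, the failure probability is at most $2e^{-2b}+M'^2e^{-b/8}<1$ when $b_0$ is large enough. If $b=1$, take $\mathcal T_0=\mathcal T_1=\{1\}$.

*The game.* In step 1, the AI proposes $a\in[m]$. The state becomes $(a,c,x)$, with $(c,x)$ uniform on $\{1,2\}\times[b]$. In step 2, the human chooses $y\in\{0,1\}$, which becomes the final state. The reward is $\kappa y$ if $c=1$ and zero otherwise. The human's action in step 1 and the AI's action in step 2 have no effect. The width is $6b$.

*The hypothesis set.* Write $\pi(a,c,x)$ for the probability of $y=1$. For every choice of $i\in[m]$, $\sigma\in\mathcal C_i$, $\tau_i\in\mathcal T_1$ and $\tau_a\in\mathcal T_0$ for $a\ne i$, include the policy

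$$\pi(a,1,x)=\begin{cases}\frac12+g,&a=i,\\[2pt]\frac12+\rho\,\sigma(a,x),&a\ne i,\end{cases}\qquad\pi(a,2,x)=\tfrac12+\theta\,\tau_a(x).$$

Call $i$ its *favourite*, and fix one list entry $\sigma$ that represents it. Proposing the favourite has value $\frac\kappa2(\frac12+g)$. By (6), every other proposal loses between $\kappa g/3$ and $\kappa g$. So there is one $\psi$-type, and the strong types are the $m$ favourites. If $b=1$, then $|\mathcal H|\le N_0$, which gives the size bound with $C_1=2C_0$.

*The GEC.* Fix $\pi^*$, with favourite $i^*$ and entry $\sigma^*$. Write $\ell_a$ for the discrepancy under proposal $a$. Bernoulli laws with means $p,p'$ have $D\ge(p-p')^2/2$, so

$$\ell_a(\pi)\ge\frac1{4b}\sum_{c,x}\big(\pi(a,c,x)-\pi^*(a,c,x)\big)^2.$$

Let $\pi$ have favourite $i\ne i^*$ and entry $\sigma$. Then

$$\ell_i(\pi)\ge q\rho^2,\qquad\ell_a(\pi)\ge\frac{\rho^2}b\,\#\{x:\sigma(a,x)\ne\sigma^*(a,x)\}\quad\text{for }a\notin\{i,i^*\}.\tag{7}$$

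The second bound comes from the terms with $c=1$. For the first, if $b=1$, the term with $c=1$ is at least $(g-\rho)^2/4\ge g^2/9$. Otherwise, (P3) makes the terms with $c=2$ total at least $\theta^2/4$.

Take any sequence of $K$ guesses. Delete those with favourite $i^*$. They have $e=0$, and deleting them can only decrease the right side of (1). Let $R$ guesses remain, and let $\mathcal E$ be their double sum in (1). The left side of (1) is at most $R\kappa g\le R\rho\sqrt d/8$.

If $R<4q$, then $R\le\sqrt{4qK}$. Since $q\rho^2\le1$, the left side is at most $\sqrt{dK}$, and (1) holds.

Suppose $R\ge4q$. Every subsequence of length $4q$ has double sum at least $q^2\rho^2/4$, for one of two reasons.

- If it has fewer than $2q$ distinct favourites, at least $2q$ guesses repeat an earlier favourite. Each contributes at least $q\rho^2$ by (7).
- Otherwise, choose $2q$ guesses with distinct favourites. Let $A_0$ be the favourites of the first $q$, and join $\sigma^*$ to the entries of the last $q$. Apply (P2) to this star and use (7).

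Averaging over these subsequences gives

$$\mathcal E\ge\frac{R(R-1)}{4q(4q-1)}\cdot\frac{q^2\rho^2}4\ge\frac{R^2\rho^2}{64}.$$

Thus $\frac\lambda2\mathcal E+\frac d{2\lambda}\ge\sqrt{d\mathcal E}\ge R\rho\sqrt d/8$, and (1) holds again.

*The regret.* Draw $i$ uniformly, and then draw $\sigma$ and the $\tau_a$ independently and uniformly from their lists. Fix an algorithm, and let $K_i$ be the number of episodes in which it proposes $i$. We show that

$$\Pr(K_i\le n)\ge1/6.\tag{8}$$

Given $i$ and the $\tau_a$, the whole interaction is a $(K,\rho)$-experiment on $\sigma$. By (P1), making $\sigma$ uniform on the cube changes the probability in (8) by at most $1/24$.

After this change, draw in advance for each proposal a tape of outcomes $(c,x,y)$, to be read whenever that proposal is made. Given $i$, the tapes are independent. Those with $a\ne i$ have a common law $Q_0$, and tape $i$ has a law $Q_1$.

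The laws of the first $n$ entries under $Q_1$ and $Q_0$ are within $3/24$ in total variation. To see this, first change $\tau_i$ from uniform on $\mathcal T_1$ to uniform on the cube, and then to uniform on $\mathcal T_0$. By (P3), each change costs at most $1/24$, and it costs nothing if $b=1$. Next replace $\frac12+g$ by $\frac12+\rho\sigma(i,x)$. Given $\sigma$ and $\tau_i$, the relative entropy per entry is at most $\frac{16}3(4g/3)^2\le10g^2$. By Pinsker's inequality, this change costs at most $\sqrt{5ng^2}<1/24$.

The event $\{K_i\le n\}$ depends on tape $i$ only through its first $n$ entries. Giving all tapes the law $Q_0$ therefore changes its probability by at most $3/24$. The interaction is now independent of $i$, and fewer than $2m/3$ proposals can be made more than $n$ times. So the event now has probability at least $1/3$. Since $\frac13-\frac4{24}=\frac16$, this proves (8).

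Since $n\le3K/4$, the expected regret under the prior is at least

$$\frac16\cdot\frac K4\cdot\frac{\kappa g}3=\frac1{72}\min\Big\{Kg,\frac{K\rho\sqrt d}8\Big\}\gtrsim\sqrt{K\min\{m,d\Gamma\}},$$

where the last step uses (6). □

### 7.4 Proofs of Theorems 7 and 10

**Upper bounds.** MOSS has expected regret $O(\sqrt{mK})$ on any stochastic bandit with at most $m$ arms and rewards in $[0,1]$ [2]. Applying it to $\Psi$, or using the trivial bound $K$, gives $O(\sqrt{\bar mK})$. Theorem 5 supplies the other terms.

**Lower bound in Theorem 7.** Take $C=C_1^{3/2}$. Apply Proposition 16 with $\bar m$ in place of $m$, with $b=1$, and with $\Gamma=\min\{\log N,\sqrt{\bar m}\}\ge1$. The regret is $\gtrsim F$, and $|\mathcal H|\le C_1m^2N^{1/3}\le N$.

**Lower bound in Theorem 10.** Take $b=\lfloor B/6\rfloor$ if this is at least $b_0$, and $b=1$ otherwise. Then $6b\le B\lesssim b$. Apply Proposition 16 with $\bar m$ in place of $m$ and with

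$$\Gamma=\min\{\bar m,\sqrt{bW}\}=\min\{\bar m,\ b\sqrt{\bar m},\ \sqrt{bK}\}.$$

Since $d\ge1$, we have $\min\{\bar m,d\Gamma\}\asymp\min\{\bar m,dB\sqrt{\bar m},d\sqrt{BK}\}$. □

### 7.5 Proof of Corollary 9

Use the construction with $b=1$ and $\Gamma=\sqrt m$, so that $q=O(\sqrt m)$ and $q\rho^2=g^2/9$. Let the arm means be $f_\pi(a)=\pi(a,1,1)$. The proof of (8) remains valid when $c=1$ in every episode. Each suboptimal arm loses at least $2g/3$, so the minimax regret is $\gtrsim Kg\asymp\sqrt{mK}$.

Suppose the eluder dimension is at least $35q$ at some scale. Then there are arms $a_1,\dots,a_{35q}$ and differences $w_l$ of two functions in the class such that

$$w_l(a_l)^2>\sum_{j<l}w_l(a_j)^2.\tag{9}$$

In particular, the arms are distinct. Regard each of the last $3q$ differences as an edge between two list entries. We claim that $q$ of these edges form a forest.

Suppose first that, for at least $2q$ of the edges, $a_l$ is the favourite of an endpoint. Then the graph has at least $2q$ non-isolated vertices, so a spanning forest has at least $q$ edges.

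Otherwise, for at least $q$ edges, $a_l$ is the favourite of neither endpoint. For these, $|w_l(a_l)|=2\rho$. Every nonzero value of $|w_l|$ is at least $2\rho$, so by (9), $w_l$ vanishes at all earlier arms. These edges contain no cycle. Indeed, the signed sum of the differences around a cycle is zero, but at the arm of its earliest edge exactly one term is nonzero. This proves the claim.

Split the first $32q$ arms into $32$ groups of size $q$, and apply (P2) to each group and this forest. Some edge $l$ has endpoints that differ on at least $8q$ of these arms. At most two of those arms are favourites of its endpoints. Hence

$$\sum_{j<l}w_l(a_j)^2\ge(8q-2)\,4\rho^2\ge24q\rho^2=\tfrac{24}9g^2>(g+\rho)^2\ge w_l(a_l)^2,$$

which contradicts (9). □
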